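# A Lower Bound on Crowd Sensing Error for Independent Binary Labels, Tight up to One Worker

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowd sensing auction buys noisy labels until every task meets an error target. The differentially private auction of Jin, Su, Ding, Nahrstedt and Borisov expresses this target as a linear constraint, which is sufficient but far from necessary. We determine how far it can be relaxed when labels are binary and independent and workers have known, symmetric error rates. Our main result is a lower bound for every aggregation rule. If the total Bhattacharyya distance of a crowd is ν times that of its best member, then its optimal error is at least that of ν + 1 copies of this member and at most that of ν copies. Here the error of a real number of copies is the incomplete beta function that interpolates even-sized crowds. Both bounds are attained. Their ratio is bounded independently of the crowd size, unlike that of the best earlier bounds. We derive a linear constraint that is sufficient, and is necessary up to one extra copy of the best worker, and we prove that no additive score has smaller slack. In markets with unlimited copies of weak workers and a common target δ, the least possible single-price payment tends to a fraction $\Phi^{-1}(1-\delta)^2/(2\ln(1/\delta))$ of the original auction's benchmark. This fraction is about 36% at δ = 0.1.**

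***Keywords*—mobile crowd sensing; weighted majority vote; lower bound; incentive mechanism**

## I. Introduction

Mobile crowd sensing platforms pay workers to answer questions such as whether a road has a pothole. Individual answers are unreliable, so the platform buys several for each task and aggregates them. Its total payment depends on the price of a worker and on the number of workers it needs.

Jin et al. [1] design a single-price auction for this setting, in which the price is differentially private. They accept a set of workers with skills $\theta_i$ for a task with error target $\delta$ when

$$\sum_i (2\theta_i-1)^2\ \ge\ 2\ln(1/\delta). \tag{1}$$

They compare their payment with $R_{\rm OPT}$, the least single-price payment subject to (1). Their Lemma 1 presents (1) as necessary and sufficient, but only sufficiency holds. For example, one worker of skill 0.9 meets the target $\delta=0.1$, while (1) asks for eight. Hence $R_{\rm OPT}$ is not a lower bound on what a platform must pay.

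To learn how far the payment can be reduced, we need a lower bound on the error of an arbitrary crowd under an arbitrary aggregation rule. We would also like a matching sufficient condition that is linear in the hiring decisions, so that winner selection remains a covering program. The known bounds do not provide this pair. For weak workers, their necessary and sufficient crowd sizes differ by a constant factor.

We close the gap to one worker. Throughout, labels are binary and independent given the truth, and each worker has a known accuracy that is the same for both true labels. Our contributions are as follows.

- We bound the optimal error of every crowd from below and above by two values of an incomplete beta function (Theorem 1). The bounds are attained by odd and even homogeneous crowds, respectively. Their ratio is at most $(2(1-\theta_{\max}))^{-1/2}$, where $\theta_{\max}$ is the best skill. We also give a Gaussian form with optimal constants (Theorem 2).
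- We replace (1) by a linear constraint that is sufficient, and that every accurate crowd satisfies once its best worker is duplicated (Theorem 3). For every $\delta\in(0,1/2)$, no additive score can reduce this slack to a smaller fraction of a worker (Theorem 4).
- If each worker of an optimal solution has a spare twin, the new constraint costs at most one extra worker per task (Theorem 5). With unlimited copies of weak workers and a common target, we find the limiting factor by which $R_{\rm OPT}$ can be beaten (Theorem 6).

## II. Related Work

The optimal aggregation rule is the log-odds weighted vote of Nitzan and Paroush [2]. The sufficiency of (1) is due to Ho et al. [3]. Li and Yu [4] give exponential bounds for general voting rules, and Berend and Kontorovich [5] give two-sided bounds for the optimal rule.

The sharpest two-sided estimate we know was developed by Gao et al. [6], Manino et al. [7], and Kontorovich and Avital [8]. In the notation of Section III, it is

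$$\tfrac12\,e^{-D/2}\,e^{-\sqrt{\sum_i a_i^2}}\ \le\ \mathrm{err}(J)\ \le\ \tfrac12\,e^{-D/2}. \tag{2}$$

The ratio of its two sides grows without bound with the crowd size, and [8] points out that gaps remain. The ratio of our bounds is always smaller, and it stays bounded as the crowd grows.

Kontorovich [9] compares a crowd, in one direction, with a homogeneous crowd of the same size and mean skill. Our comparison fixes the best skill, changes the size, and holds in both directions. The total variation distance between product distributions can also be approximated algorithmically [10]. Such algorithms evaluate a given crowd but do not yield a linear constraint.

We use three classical ideas. Applying Hölder's inequality to a product of cosines is Haagerup's method for the Khintchine inequality [11], and our upper bound is a direct adaptation of it. The band-limited minorant of $e^{-|x|}$ in Lemma 3 is due to Graham and Vaaler [12] (see also [13]). The Gaussian estimates in Lemma 2 are Wallace's bounds for Student's distribution [14]. We include proofs of what we need. The main new step is the folding argument in Theorem 1, which turns the minorant into a sharp lower bound for unequal weights.

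## III. Preliminaries

This section describes the system, the aggregation problem, the auction and our objective.

### A. System Overview

There are $K$ binary tasks and a set of workers. Worker $i$ bids a bundle $\Gamma_i$ of tasks and a price $\rho_i$. If hired, she reports a label in $\{-1,+1\}$ for each $j\in\Gamma_i$. The label is correct with a known probability $\theta_{i,j}\in(0,1)$, whichever the true label is. Given the true labels, different workers' reports are independent.

### B. Aggregation Method

Fix one task and drop its index. Reports with $\theta_i<1/2$ can be flipped, and those with $\theta_i=1/2$ can be discarded. A *crowd* $J$ is therefore a nonempty finite list of skills in $(1/2,1)$. Define

$$a_i=\tfrac12\ln\frac{\theta_i}{1-\theta_i},\qquad q_i=(2\theta_i-1)^2,\qquad d_i=-\ln(1-q_i).$$

Then $d_i=d(a_i)$, where $d(a)=2\ln\cosh a$. This is twice the Bhattacharyya distance between the worker's two report distributions. We also write

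$$A=\max_i a_i,\qquad d_{\max}=d(A),\qquad D=\sum_i d_i,\qquad \nu=D/d_{\max}\ge1 .$$

**Definition 1** (Error)**.** *The error $\mathrm{err}(J)$ is the minimum, over all randomized aggregation rules, of the larger of the error probabilities under the two true labels. The crowd is δ-accurate if $\mathrm{err}(J)\le\delta$.*

Under the true label $\pm1$, a report vector $x$ has probability $e^{\pm\sum_i a_ix_i}/\prod_i(2\cosh a_i)$. The rule $\mathrm{sign}(\sum_i a_ix_i)$, with fair tie-breaking, minimizes the average of the two error probabilities and makes them equal. It is therefore optimal, and

$$\mathrm{err}(J)=\tfrac12\,e^{-D/2}\,\mathbb E\,e^{-|W|},\qquad W=\sum_i a_i\xi_i, \tag{3}$$

where the $\xi_i$ are independent uniform signs. In particular, the error is continuous in the skills.

All targets lie in $(0,1/2)$. We write $\Phi$ for the standard normal distribution function and put $z_\delta=\Phi^{-1}(1-\delta)$.

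### C. Auction Model

As in [1], the platform chooses a price $p$ from a finite set of positive prices and a winner set $\mathcal S\subseteq\{i:\rho_i\le p\}$. It pays $p|\mathcal S|$. The winner set is *accurate* if, for every task $j$, the winners who bid on $j$ form a $\delta_j$-accurate crowd.

**Definition 2** (Least Payment)**.** *$R^*$ is the minimum of $p|\mathcal S|$ over prices and accurate winner sets. $R_{\rm OPT}$ is the same minimum with accuracy replaced by (1) for every task. An empty minimum is $\infty$.*

Every single-price mechanism that always returns an accurate winner set pays at least $R^*$, whatever its privacy and incentive properties.

### D. Design Objective

**Definition 3** (Slack)**.** *A score $g:(1/2,1)\to[0,\infty)$ has slack $c\ge0$ at target δ if, for every crowd $J$,*

1. *$\sum_i g(\theta_i)\ge1$ implies $\mathrm{err}(J)\le\delta$, and*
2. *$\mathrm{err}(J)\le\delta$ implies $\sum_i g(\theta_i)+c\max_i g(\theta_i)\ge1$.*

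Slack zero would give a linear constraint that is necessary and sufficient. Our objective is to find the least possible slack.

## IV. Mathematical Formulation

In this section we write the error as an integral and extend the error of a homogeneous crowd to real sizes.

Since $e^{-|x|}=\frac1\pi\int_{\mathbb R}\frac{\cos tx}{1+t^2}\,dt$, Equation (3) becomes

$$\mathrm{err}(J)=\frac1{2\pi}\int_{\mathbb R}\ \prod_i\frac{\cos a_it}{\cosh a_i}\ \frac{dt}{1+t^2}. \tag{4}$$

For real $n,a>0$, define

$$B(n,a)=\frac{\int_a^\infty\cosh^{-n}x\,dx}{\int_{-\infty}^\infty\cosh^{-n}x\,dx}.$$

The substitution $v=1/(1+e^{2x})$ shows that $B(n,a)$ is the regularized incomplete beta function $I_{1-\theta}(n/2,n/2)$, where $\theta$ is the skill with weight $a$. Put $\Delta_a(u)=\sinh^2a+\sin^2u$.

**Lemma 1.** *For all $n,a>0$,*

$$B(n,a)=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\cos at}{\cosh a}\Big|^n\frac{dt}{1+t^2}
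=\frac1\pi\int_0^{\pi/2}\Big(\frac{\cos u}{\cosh a}\Big)^n\,\frac{\sinh a\cosh a}{\Delta_a(u)}\,du. \tag{5}$$

*Proof:* We use the identities

$$\coth(a+\mathrm iu)=\frac{\sinh a\cosh a-\mathrm i\sin u\cos u}{\Delta_a(u)},\qquad 
\operatorname{Re}\coth(a+\mathrm iu)=\sum_{k\in\mathbb Z}\frac{a}{a^2+(u+k\pi)^2}.$$

Substituting $u=at$ and summing over periods shows that the two integral expressions in (5) agree. Write their common value as $F(a)/(\pi\cosh^na)$, where

$$F(a)=\int_0^{\pi/2}\cos^nu\ \operatorname{Re}\coth(a+\mathrm iu)\,du.$$

The Cauchy–Riemann equations and an integration by parts give

$$F'(a)=-\int_0^{\pi/2}\cos^nu\ \frac{\partial}{\partial u}\frac{\sin u\cos u}{\Delta_a(u)}\,du=-n\int_0^{\pi/2}\cos^nu\,\frac{\sin^2u}{\Delta_a(u)}\,du .$$

Hence $F'(a)-nF(a)\tanh a=-n\int_0^{\pi/2}\cos^nu\,du$, which does not depend on $a$. The derivative of the common value is thus a constant multiple of $\cosh^{-n}a$. By the first integral expression, the common value tends to $1/2$ as $a\to0$ and to $0$ as $a\to\infty$. It therefore equals $B(n,a)$. ■

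By (5), the function $n\mapsto B(n,a)$ is continuous, log-convex, and strictly decreasing from $1/2$ to $0$. Moreover,

$$B(n,a)\le\tfrac12e^{-nd(a)/2}. \tag{6}$$

For even $n$, Equations (4) and (5) show that $B(n,a)$ is the error of $n$ workers of weight $a$. It is also the error of $n-1$ such workers, because ignoring one of $n$ equal votes changes the decision only in a tie.

## V. Mechanism Design

We score a worker by the reciprocal of the real number of her copies that would meet the target.

**Definition 4** (Score)**.** *For a skill $\theta>1/2$ with weight $a$, let $n_\delta(\theta)$ be the unique solution of $B(n,a)=\delta$, and put $s_\delta(\theta)=1/n_\delta(\theta)$. Set $s_\delta(1-\theta)=s_\delta(\theta)$ and $s_\delta(1/2)=0$.*

At price $p$, winner selection among the workers with $\rho_i\le p$ becomes

$$\min\ p\sum_i x_i\quad\text{s.t.}\quad\sum_{i:\,j\in\Gamma_i}s_{\delta_j}(\theta_{i,j})\,x_i\ge1\ \ \forall j,\qquad x_i\in\{0,1\}. \tag{7}$$

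Labels are then aggregated by the log-odds vote. Let $R_{\rm new}$ be the least value of (7) over all prices.

Program (7) has the same form as the program in [1], so the same greedy selection and random price can be applied to it. For a price set fixed in advance, the proof in [1] that the price is private uses only upper bounds on the price and on the number of winners. It is unaffected by the change of coefficients.

## VI. Analysis

We first prove two lemmas and the main bound. We then analyze the score and the payment.

**Lemma 2.** *(a) For each $T>0$, the function $a\mapsto B(T/d(a),a)$ is nondecreasing.*

*(b) $B(n,a)\ge\Phi\big(-\sqrt{nd(a)}\big)$. If $n>1/2$, then also $B(n,a)\le\Phi\big(-\sqrt{(n-\frac12)d(a)}\big)$.*

*Proof:* Let $X$ have density proportional to $\cosh^{-n}x$ on $(0,\infty)$, and let $Y_n=n\,d(X)$. Then $2B(n,a)=\Pr[Y_n>nd(a)]$. The density of $Y_n$ is

$$f_n(y)\propto e^{-y/2}(1-e^{-y/n})^{-1/2}.$$

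Recall that an increasing ratio of densities implies stochastic domination.

(a) Let $\chi(v)=v/(e^v-1)$, which is decreasing. For $n<n'$,

$$\frac{d}{dy}\ln\frac{f_n(y)}{f_{n'}(y)}=\frac{\chi(y/n')-\chi(y/n)}{2y}>0.$$

Thus $\Pr[Y_n>T]$ is nonincreasing in $n$. Now take $n=T/d(a)$, which decreases with $a$.

(b) With $r=y/n$, we can write the density in two ways:

$$f_n(y)\ \propto\ \frac{e^{-y/2}}{\sqrt y}\sqrt{\frac r{1-e^{-r}}}\ \propto\ \frac{e^{-(1-\frac1{2n})y/2}}{\sqrt y}\sqrt{\frac r{\sinh(r/2)}} .$$

The function $r/(1-e^{-r})$ increases, and $r/\sinh(r/2)$ decreases. So, for a standard normal $Z$, the variable $Y_n$ dominates $Z^2$. If $n>1/2$, it is dominated by $Z^2/(1-\frac1{2n})$. Evaluating the tails at $nd(a)$ proves the claim. ■

The next lemma bounds $e^{-|x|}$ from below using only frequencies up to $\pi/A$.

**Lemma 3.** *For $A>0$ and $0\le u\le\pi$, let*

$$m(u)=\frac{(\pi-u)\sinh A\cos u+A\cosh A\sin u}{\Delta_A(u)}.$$

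*(a) For $0\le u\le\pi/2$, we have $m(\pi-u)\ge0$ and $m(u)-m(\pi-u)=\pi\sinh A\cos u/\Delta_A(u)$.*

*(b) For every real $x$,*

$$e^{-|x|}\ \ge\ \frac2{\pi^2}\int_0^\pi m(u)\cos(xu/A)\,du .$$

*Proof:* (a) The numerator of $m(\pi-u)$ is $A\cosh A\sin u-u\sinh A\cos u$. It is nonnegative because $A\cosh A\ge\sinh A$ and $\sin u\ge u\cos u$. Subtracting it from the numerator of $m(u)$ gives the identity.

(b) Let $G(\zeta)=(\pi+\mathrm i\zeta)/\sinh\zeta$ and $h(v)=v/\sinh v$. In the strip $0\le\operatorname{Im}\zeta\le\pi$, the only pole of $G$ is at $0$, with residue $\pi$. For real $v\ne0$ and $0\le u\le\pi$,

$$\operatorname{Im}G(v)=h(v),\qquad G(v+\mathrm i\pi)=-\mathrm ih(v),\qquad \operatorname{Re}G(A+\mathrm iu)=m(u).$$

Put $y=|x|/A$ and $I_\pm=\int_A^{A+\mathrm i\pi}G(\zeta)e^{\pm y(\zeta-A)}d\zeta$. Then

$$\operatorname{Im}(I_++I_-)=2\int_0^\pi m(u)\cos(yu)\,du.$$

Move the path of $I_-$ to the right, so that it runs along the two edges of the strip. The integrand decays exponentially, and we obtain

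$$\operatorname{Im}I_-=(1+\cos\pi y)\int_0^\infty h(A+v)e^{-yv}dv.$$

Move the path of $I_+$ to the left in the same way. It passes above $0$ on a small counterclockwise half-circle, whose contribution tends to $\mathrm i\pi^2e^{-yA}$. Hence

$$\operatorname{Im}I_+=\pi^2e^{-|x|}-(1+\cos\pi y)\int_0^\infty h(A-v)e^{-yv}dv.$$

The function $h$ is even and decreases on $[0,\infty)$, so $h(A-v)\ge h(A+v)$ for $v\ge0$. Adding the last two equations gives $\operatorname{Im}(I_++I_-)\le\pi^2e^{-|x|}$. ■

We can now prove the main result.

**Theorem 1.** *Every crowd satisfies*

$$B(\nu+1,A)\ \le\ \mathrm{err}(J)\ \le\ B(\nu,A).$$

*The lower bound is attained by homogeneous crowds of odd size, and the upper bound by those of even size. The ratio of the upper bound to the lower bound is at most $(2(1-\theta_{\max}))^{-1/2}$.*

*Proof:* **Lower bound.** Put $c_i=a_i/A\in(0,1]$ and

$$\varphi(u)=\mathbb E\cos(Wu/A)=\prod_i\cos(c_iu).$$

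Apply Lemma 3(b) to $W$, take expectations, and fold the integral at $\pi/2$:

$$\mathbb E\,e^{-|W|}\ge\frac2{\pi^2}\int_0^{\pi/2}\big[m(u)\varphi(u)+m(\pi-u)\varphi(\pi-u)\big]\,du.$$

Let $0\le u\le\pi/2$. Since $c_iu\le c_i(\pi-u)\le\pi-c_iu$, we have $|\cos(c_i(\pi-u))|\le\cos(c_iu)$. Therefore $\varphi(\pi-u)\ge-\varphi(u)$, and Lemma 3(a) yields

$$\mathbb E\,e^{-|W|}\ge\frac2\pi\int_0^{\pi/2}\varphi(u)\,\frac{\sinh A\cos u}{\Delta_A(u)}\,du. \tag{8}$$

Every factor of $\varphi$ is nonnegative on this range, so we can bound the factors separately.

The function $-\ln(\cos u)/u^2$ increases on $(0,\pi/2)$, because $\tan u/u$ does. Hence $\cos(c_iu)\ge(\cos u)^{c_i^2}$. The function $d(a)/a^2$ decreases, because $\tanh a/a$ does. Hence $c_i^2\le d_i/d_{\max}$. Together these give $\varphi(u)\ge\cos^\nu u$.

Substitute this into (8), and use (3) with $e^{-D/2}=\cosh^{-\nu}A$. By Lemma 1,

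$$\mathrm{err}(J)\ge\frac1\pi\int_0^{\pi/2}\Big(\frac{\cos u}{\cosh A}\Big)^{\nu+1}\frac{\sinh A\cosh A}{\Delta_A(u)}\,du=B(\nu+1,A).$$

**Upper bound.** For positive $n_i$ with $\sum_i1/n_i=1$, Hölder's inequality in (4) and Lemma 1 give

$$\mathrm{err}(J)\le\prod_iB(n_i,a_i)^{1/n_i}. \tag{9}$$

Take $n_i=D/d_i$. By Lemma 2(a) with $T=D$, each $B(n_i,a_i)$ is at most $B(\nu,A)$.

**Equality and ratio.** For a homogeneous crowd, $\nu$ is its size. The equality cases follow from the last paragraph of Section IV. Finally, let $\eta=1-\theta_{\max}$. Log-convexity and $\nu\ge1$ give

$$\frac{B(\nu,A)}{B(\nu+1,A)}\le\frac{B(1,A)}{B(2,A)}=\frac{(2/\pi)\arcsin\sqrt\eta}{\eta}\le\frac1{\sqrt{2\eta}},$$

where the last step uses the convexity of $\arcsin$ on $[0,1/\sqrt2]$. ■

For comparison, the ratio in (2) is at least $e^A=\sqrt{\theta_{\max}/\eta}$, which exceeds $1/\sqrt{2\eta}$. Theorem 1 also has a form that needs only the normal distribution.

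**Theorem 2.** *Every crowd satisfies*

$$\Phi\Big(-\sqrt{D+d_{\max}}\Big)\ \le\ \mathrm{err}(J)\ \le\ \Phi\Big(-\sqrt{D-\tfrac12d_{\max}}\Big).$$

*Neither of the constants $1$ and $\frac12$ multiplying $d_{\max}$ can be decreased.*

*Proof:* The inequalities follow from Theorem 1 and Lemma 2(b). For sharpness, write $\mathrm{err}(J)=\Phi(-z)$.

For a single worker with error $\eta\to0$, we have $z^2\sim2\ln(1/\eta)$ and $D=d_{\max}\sim\ln(1/\eta)$. Thus $(z^2-D)/d_{\max}\to1$.

Next take an even number $n$ of workers of weight $a\to0$. Then $d_{\max}\sim a^2$ and

$$\tfrac12-B(n,a)\sim\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2)}\,a.$$

It follows that $z^2/d_{\max}\to2\Gamma(\frac{n+1}2)^2/\Gamma(\frac n2)^2=n-\frac12+O(1/n)$. Hence $(z^2-D)/d_{\max}$ comes arbitrarily close to $-\frac12$. ■

The lower bound also limits what a curious worker learns from several rounds of a private auction. We use the standard reduction to randomized response [15].

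**Corollary 1.** *Suppose round $t$ of a finite sequence is $\epsilon_t$-differentially private given the earlier outputs, with budgets $\epsilon_t>0$ fixed in advance. Every test between two equally likely neighboring bid profiles errs with probability at least*

$$\Phi\Big(-\tfrac12\sqrt{\textstyle\sum_t\epsilon_t^2+\max_t\epsilon_t^2}\Big).$$

*Proof:* Fix the history before round $t$. Let $P,P'$ be the two output distributions, and let $\theta=e^{\epsilon_t}/(1+e^{\epsilon_t})$. By privacy,

$$V=\frac{\theta P-(1-\theta)P'}{2\theta-1},\qquad V'=\frac{\theta P'-(1-\theta)P}{2\theta-1}$$

are probability distributions. They satisfy $P=\theta V+(1-\theta)V'$ and $P'=(1-\theta)V+\theta V'$. The transcript can thus be simulated from the reports of a crowd with weights $\epsilon_t/2$. Apply Theorem 2 and $d(a)\le a^2$. ■

The next two theorems show that the least possible slack is exactly one.

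**Theorem 3.** *For every $\delta\in(0,1/2)$, the score $s_\delta$ has slack $1$. Moreover, every worker satisfies*

$$\frac{d_i}{z_\delta^2+d_i/2}\ \le\ s_\delta(\theta_i)\ \le\ \frac{d_i}{z_\delta^2}. \tag{10}$$

*Proof:* Write $n_i=n_\delta(\theta_i)$. Suppose that $\sigma=\sum_i1/n_i\ge1$. Apply (9) with exponents $\sigma n_i$. Since $B(\sigma n_i,a_i)\le B(n_i,a_i)=\delta$, the crowd is δ-accurate.

Conversely, suppose that the crowd is δ-accurate, and let worker 1 be its best member. Theorem 1 gives $B(\nu+1,A)\le\delta$, so $\nu+1\ge n_1$. Lemma 2(a) with $T=n_1d_1$ gives $B(n_1d_1/d_i,a_i)\le\delta$, so $n_i\le n_1d_1/d_i$. Therefore

$$\sum_i\frac1{n_i}+\frac1{n_1}\ \ge\ \frac{\nu+1}{n_1}\ \ge\ 1 .$$

Finally, Lemma 2(b) gives $(n_i-\frac12)d_i\le z_\delta^2\le n_id_i$, where the left inequality is trivial if $n_i\le\frac12$. This is (10). ■

**Theorem 4.** *For every $\delta\in(0,1/2)$, no score has slack $c<1$. This holds even if only crowds of at most four workers are considered.*

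*Proof:* Suppose $g$ has slack $c<1$. Let $\theta\in(1/2,1)$ be the skill at which three equal workers have error exactly δ. Below, $x$ and $y$ denote skills with $x<\theta<y$. Put

$$L=\limsup_{x\uparrow\theta}g(x),\qquad U=\limsup_{y\downarrow\theta}g(y).$$

The crowd $(x,x,x,x)$ is not δ-accurate, and $(y,y,y)$ is. Hence $L\le\frac14<\frac1{3+c}\le U$.

Let $\psi(t)=(1-\theta)^2+2\theta(1-\theta)(1-t)$, so that $\psi(\theta)=\delta$. For the crowd $(\theta,\theta,x,x)$, the optimal rule follows the two better workers when they agree and consults the other two otherwise. Its error is $\psi(x)>\delta$. By continuity, for each $x$, the crowd $(y,y,x,x)$ is not δ-accurate when $y$ is close enough to θ. Thus $2g(x)+2g(y)<1$. Taking upper limits in $y$ and then in $x$ gives

$$2L+2U\le1 .$$

For the crowd $(\theta,\theta,y)$, simple majority has error $\psi(y)<\delta$. By continuity, for each $y$, the crowd $(x,x,y)$ is δ-accurate when $x$ is close enough to θ. Thus $2g(x)+g(y)+c\max\{g(x),g(y)\}\ge1$. Taking upper limits in $x$ and then in $y$, and using $L<U$, gives

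$$2L+(1+c)U\ge1 .$$

Since $0<U<\infty$, the two displayed inequalities force $c\ge1$, a contradiction. ■

We now return to the total payment. A *twin* of a worker is another worker with the same bid and the same skills.

**Theorem 5.** *On every instance, $R^*\le R_{\rm new}\le R_{\rm OPT}$. Suppose that $(p^*,\mathcal S^*)$ attains $R^*$ and that the members of $\mathcal S^*$ have distinct twins outside $\mathcal S^*$. Then*

$$R_{\rm new}\le R^*+p^*\min\{K,|\mathcal S^*|\}\le2R^*.$$

*Proof:* By Theorem 3, every solution of (7) is accurate, so $R^*\le R_{\rm new}$. By (6),

$$s_\delta(\theta_i)\ge\frac{d_i}{2\ln(1/(2\delta))}\ge\frac{q_i}{2\ln(1/\delta)}.$$

Hence (1) implies the constraint in (7), and $R_{\rm new}\le R_{\rm OPT}$.

For the last claim, take for each task a winner in $\mathcal S^*$ who bids on it and has the largest score for it, and add her twin. This adds at most $\min\{K,|\mathcal S^*|\}$ workers. By Theorem 3, the enlarged set is feasible for (7) at price $p^*$. ■

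Some spare supply is needed here. By Theorem 4, every additive score that accepts only accurate crowds also rejects an accurate one, and that crowd could be the whole market.

**Theorem 6.** *Suppose that all tasks have target δ, that every worker has unlimited twins, and that $R_{\rm OPT}<\infty$. Let $\bar q=\max_{i,j}(2\theta_{i,j}-1)^2$ and $Q=2\ln(1/\delta)$. Then*

$$\frac{(1-\bar q)z_\delta^2-\bar q}{Q+K\bar q}\ \le\ \frac{R^*}{R_{\rm OPT}}\ \le\ \frac{R_{\rm new}}{R_{\rm OPT}}\ \le\ \frac{z_\delta^2+(K+\frac12)\bar q}{Q}.$$

*For fixed δ, both ratios therefore tend to $z_\delta^2/(2\ln(1/\delta))$ as $K\bar q\to0$.*

*Proof:* Write $q_{i,j}=(2\theta_{i,j}-1)^2$. For a price $p$, let $\lambda(p)$ be the minimum of $\sum_ix_i$ over real $x\ge0$, supported on workers with $\rho_i\le p$, subject to

$$\sum_{i:\,j\in\Gamma_i}q_{i,j}x_i\ge1\qquad\forall j.$$

Then $\lambda(p)\ge1/\bar q$. When $\lambda(p)$ is finite, a basic optimal solution has at most $K$ nonzero entries. Scale it by $T>0$ and round up. This shows that the integer optimum with right side $T$ lies between $T\lambda(p)$ and $T\lambda(p)+K\le(T+K\bar q)\lambda(p)$.

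Let $\Lambda=\min_p p\lambda(p)$. The least payment with right side $T$ then lies in $[T\Lambda,(T+K\bar q)\Lambda]$. We apply this three times.

First, $T=Q$ gives $Q\Lambda\le R_{\rm OPT}\le(Q+K\bar q)\Lambda$.

Second, by Theorem 2, every δ-accurate crowd has $D+d_{\max}\ge z_\delta^2$. Since $d_i\le q_i/(1-\bar q)$, it has $\sum_iq_i\ge(1-\bar q)z_\delta^2-\bar q$. Hence $R^*\ge((1-\bar q)z_\delta^2-\bar q)\Lambda$. If this coefficient is not positive, the claimed lower bound is trivial.

Third, (10) and $d_i\ge q_i$ give $s_\delta(\theta_i)\ge q_i/(z_\delta^2+\bar q/2)$. So the right side $T=z_\delta^2+\bar q/2$ suffices for (7), and $R_{\rm new}\le(z_\delta^2+(K+\frac12)\bar q)\Lambda$.

Dividing these estimates and using Theorem 5 completes the proof. ■

## VII. Performance Evaluation

Table I compares the conditions on a single task with $\delta=0.1$. Each entry is the least $k$ that satisfies the indicated formula. The sufficient condition from (10) uses its left side as the score.

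| Crowd | Necessary by (2) | Necessary by Theorem 2 | Sufficient by (10) | Sufficient by (2) | Sufficient by (1) |
|---|---|---|---|---|---|
| $k$ of skill 0.7 | 7 | **9** | **10** | 19 | 29 |
| $k$ of skill 0.6 | 28 | **40** | **41** | 79 | 116 |
| $k$ of skill 0.55 | 111 | **163** | **164** | 321 | 461 |
| 5 of skill 0.7 and $k$ of skill 0.55 | 23 | **60** | **82** | 234 | 381 |

*Table I. Necessary and sufficient numbers of workers*

The gap is wider in the last row because the slack is measured in copies of the best worker. There, one worker of skill 0.7 has the score of about 17 workers of skill 0.55.

The limiting ratio in Theorem 6 is about 0.357 at $\delta=0.1$ and about 0.220 at $\delta=0.2$. These two targets are the endpoints of the range simulated in [1].

## VIII. Conclusion

For independent binary labels with known, symmetric error rates, accuracy can be expressed by a linear constraint up to one copy of the best worker, and no additive score has smaller slack. With unlimited weak workers and a common target, this determines the limiting factor by which any single-price mechanism can undercut the benchmark of Jin et al. Our proofs use the symmetry of the error rates. We leave open whether a similar statement holds when a worker's accuracy depends on the true label.
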